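# Unbiased Derivative Estimation for Stationary Means with an Expensive Oracle: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Rhee estimate the gradient of a stationary mean from two resources: simulated transitions, and calls to an oracle that differentiates the transition density. Their efficiency analysis charges for the first only. We determine the exchange rate between the two. For chains with expected coupling time at most $T$ and at least $T\log T$ parameters, the smallest worst-case variance of an unbiased black-box estimator using $n$ transitions and $q$ oracle calls is, up to universal constants,
$$\frac{T^2}{n}+\frac{T^2}{\sqrt{nq}}+\frac Tq .$$
Thus, if a call costs $c$ transitions with $1\le c\le T^2$, the optimal work-variance product has order $\sqrt c\,T^2$. The estimator of Wang and Rhee needs order $cT^2$ however it is tuned. The optimum is attained with a skeleton of length $T/\sqrt c$, and the lower bound covers arbitrary adaptive branching. For a scalar parameter the square-root law can be beaten.

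## 1 Introduction

Let $X=\{X_i\}_{i\ge0}$ be a Markov chain whose kernel $P(\theta)$ depends on a parameter $\theta\in\mathbb R^d$. Write $\pi(\theta)$ for its invariant distribution and $\gamma(\theta):=\pi(\theta)f$ for the stationary mean of a function $f$. We study the estimation of $\nabla\gamma(\theta_0)$, and we compare unbiased estimators by the product of expected work and variance [7].

Our starting point is the estimator of Wang and Rhee [18]. It combines debiasing by coupling [6, 11], coupled estimation of the solution to Poisson's equation [1], and the derivative formula of [15]. Its distinctive feature is the $L$-skeleton: the scores of $L$ consecutive transitions are summed and multiplied by one estimate of the Poisson solution for $P^L$. The recommended $L$ is the mean coupling time or larger. The parametrization enters only through an oracle, which for a neural network is a back-propagation.

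Work in [18] is the number of transitions, although each block also needs $L$ oracle calls. The two costs can differ greatly. Simulation may be spread over many cheap machines that feed one learner, or the density may require a sum over latent variables that sampling avoids. This suggests a question: *how many oracle calls does the gradient need, and at what rate can simulation replace them?*

Earlier methods supply several ingredients. The likelihood ratio estimators [4, 5] evaluate a score at every step. The phantom estimator [10] and the vine method [17] perturb a single transition and follow its effect by separate simulations. Guo et al. [9] estimate the advantage of a whole segment by rollouts from its two ends, and Khomich et al. [12] derive allocation rules for rollout trees. Osband [13] skips backward passes that look unpromising, at the price of a bias. Owen [14] optimizes thinning for an expensive function, and Gordy and Juneja [8] optimize inner sample sizes in nested simulation. To our knowledge, the optimal joint dependence on transitions and oracle calls has not been identified.

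Our contribution is to identify it, with no logarithmic gap. For $n,q>0$ and a bound $T$ on the mean coupling time, put
$$\Psi(n,q):=\frac{T^2}{n}+\frac{T^2}{\sqrt{nq}}+\frac Tq. \tag{1.1}$$
We construct an unbiased estimator with variance $O(\Psi)$ in every dimension. We prove that no unbiased algorithm does better when $d\ge T\log T$, and that at small error levels no biased algorithm does either. In the range $n/T^2\le q\le n$, only the product $nq$ matters.

Section 2 sets up the model and Section 3 develops the estimator. Section 4 gives the lower bound and the choice of $L$. Section 5 shows that a condition on $d$ is necessary. The proofs are collected in Section 6.

## 2 Preliminaries

### 2.1 Notations and Assumptions

Write $P:=P(\theta_0)$, $\pi:=\pi(\theta_0)$ and $\bar f:=f-\pi f$. The norm $|\cdot|$ is Euclidean, $\|\cdot\|_k$ is the $L^k$ norm, and $\operatorname{Var}(H):=\mathbb E|H-\mathbb EH|^2$. The letter $C$ denotes a universal positive constant that may change from line to line. The symbol $\asymp$ means equality up to such constants.

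As in [18], we are given a joint kernel $\bar P$ with marginals $P$, under which chains that have met remain equal. Let $(X_t,Z_t)$ be the joint chain started from $(x,z)$, and let $\tau_{x,z}:=\inf\{t\ge0:X_t=Z_t\}$.

**Assumption 1.** For $\theta$ near $\theta_0$ we have $P(\theta,x,dy)=p(\theta,x,y)P(x,dy)$. The score $s(x,y):=\nabla_\theta p(\theta_0,x,y)$ satisfies $\sup_x\int|s(x,y)|^4P(x,dy)\le1$ and
$$\sup_x\int\big|p(\theta,x,y)-1-(\theta-\theta_0)^\top s(x,y)\big|\,P(x,dy)=o(|\theta-\theta_0|).$$

**Assumption 2.** We have $|f|\le1$, and $\mathbb E\tau_{x,z}\le T$ for all $x,z$, where $T\ge2$ is an integer.

The two bounds equal to 1 are normalizations. Assumption 1 implies $\int s(x,y)P(x,dy)=0$. Markov's inequality and the Markov property give
$$\mathbb P(\tau_{x,z}>2Tj)\le2^{-j},\qquad j=0,1,\dots \tag{2.1}$$
Assumption 2 is stronger than the Lyapunov conditions of [18] and excludes unbounded queues. We adopt it so that one number measures the difficulty of the problem.

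An *instance* consists of $P$, $p$, $\bar P$, $f$ and a starting state $x_0$. Let $\mathcal C(T,d)$ be the class of instances satisfying both assumptions.

### 2.2 The $L$-skeleton representation

Let $g^L:=\sum_{i\ge0}P^{iL}\bar f$. The series converges uniformly by (2.1), and $g^L-P^Lg^L=\bar f$. Following [1, 18], define
$$G^L_z(x):=\sum_{i\ge0:\ iL<\tau_{x,z}}\big(f(X_{iL})-f(Z_{iL})\big),\qquad\text{so that}\quad \mathbb EG_z^L(x)=g^L(x)-g^L(z). \tag{2.2}$$

**Proposition 1** (cf. [18, Theorem 2]). *Under Assumptions 1 and 2, for every $L\ge1$,*
$$\nabla\gamma(\theta_0)=\mathbb E_\pi\big[M_L\,g^L(X_L)\big],\qquad M_L:=\sum_{i=0}^{L-1}s(X_i,X_{i+1}).$$

Section 6.1 verifies this known identity under our assumptions.

### 2.3 Algorithms and their cost

An algorithm knows $T$ and $d$. It keeps a list of stored states, initially just $x_0$, and refers to them by their position in the list. In any adaptive and randomized order, it may:

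1. draw from $P(x,\cdot)$ or $\bar P((x,y),\cdot)$ for stored $x,y$ and store the result, at a cost of one or two *transitions* respectively;
2. obtain the function $p(\cdot,x,y)$, and hence $s(x,y)$, for stored $x,y$, at a cost of one *oracle call*;
3. evaluate $f$ at stored states, test them for equality, and compute, at no cost.

It stops almost surely and returns $H\in\mathbb R^d$. Let $N$ and $Q$ count its transitions and calls. It has *budget* $(n,q)$ if $\mathbb EN\le n$ and $\mathbb EQ\le q$ on every instance. It is *unbiased* if $\mathbb EH=\nabla\gamma(\theta_0)$ on every instance.

These operations suffice for all the estimators proposed in [18]. They also allow splitting, resampling and selective back-propagation. The model is black-box: it offers no features of the states, no density relative to a fixed reference measure, and no direct simulator of $P(\theta)$ for $\theta\ne\theta_0$.

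## 3 Unbiased Derivative Estimators

### 3.1 Derivative estimator with short blocks and replicated couplings

Fix $L\in\{1,\dots,T\}$ and put $K:=\lceil T/L\rceil$, so that $T\le KL\le2T$. To generate a *block from $x$*, draw $\iota$ uniformly from $\{0,\dots,K-1\}$, run the chain from $x$ for $(\iota+1)L$ steps, and keep the last $L$ transitions. Let $X^-$ and $X^+$ be the first and last states of the block. Let $M$ be the sum of its scores, and set
$$D:=g^L(X^+)-g^L(X^-),\qquad h(x):=\mathbb E_x[MD].$$
Since $M$ is centered given $X^-$, Proposition 1 gives $\pi h=\nabla\gamma(\theta_0)$.

We first explain the idea informally. One copy of $G^L_{X^-}(X^+)$ estimates $D$ with an error of order $K$. But $D$ itself has order only $\sqrt K$ in mean square, because it is essentially one of $K$ martingale increments whose sum has order $K$. It therefore pays to average $K$ copies, which takes no oracle calls. If $M$ and $D$ were independent, the resulting product would have second moment of order $LK\asymp T$. Its cost would be about $KT$ transitions and $L$ calls. This is a steady-state analogue of the segment advantages of [9].

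### 3.2 Screening the blocks

The variables $M$ and $D$ are dependent, and a rare block may make both large. Such blocks can be recognized from fewer couplings, so we can afford to examine more candidates for them. We organize this as a multilevel estimator in the sense of [2], in which higher levels use more blocks and fewer couplings per block.

Let $J$ be the largest integer with $16^J\le K$. For $0\le j\le J$ set
$$R_j:=\lceil K8^{-j}\rceil,\qquad\lambda_0:=0,\qquad\lambda_j:=4^j\sqrt K\quad(j\ge1).$$
Given a block, let $\hat D_j$ be the average of the first $R_j$ members of a sequence of independent copies of $G^L_{X^-}(X^+)$. Define
$$\tilde D_j:=\hat D_j\mathbf 1\{|\hat D_j|>\lambda_j\},\qquad\tilde D_{J+1}:=0,\qquad W_j:=\tilde D_j-\tilde D_{j+1}.$$
Then $\sum_{j=0}^JW_j=\hat D_0$. Computing $MW_j$ takes $R_j$ couplings, and the oracle is called only if $W_j\neq0$.

**Lemma 2.** *For every starting state $x$ and $0\le j\le J$,*
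$$|h(x)|^2\le CT,\qquad\mathbb P_x(W_j\ne0)\le C16^{-j},\qquad\mathbb E_x|MW_j|^2\le C4^jT.$$

The proof is in Section 6.2. Using independent blocks from $x$, each with its own couplings, define
$$\Phi(x):=\sum_{j=0}^J6^{-j}\sum_{i=1}^{6^j}M^{(j,i)}W_j^{(j,i)}. \tag{3.1}$$
By telescoping, $\mathbb E\Phi(x)=\mathbb E_x[M\hat D_0]=h(x)$.

### 3.3 Removing the initialization bias

To pass from $h$ to $\pi h$ we use the lagged coupling construction of [6, 11]. Start $X$ and $Y$ at $x_0$ and advance $X$ by $2T$ steps. Then run $(X_{2T+i},Y_i)_{i\ge0}$ under $\bar P$ until its meeting time $\sigma$. With all evaluations of $\Phi$ conditionally independent given the two paths, set
$$H^L:=\Phi(x_0)+\sum_{t\ge0:\ 2Tt<\sigma}\big(\Phi(X_{2T(t+1)})-\Phi(Y_{2Tt})\big). \tag{3.2}$$

**Theorem 3.** *For every $d$, every instance in $\mathcal C(T,d)$ and every $L\in\{1,\dots,T\}$,*
$$\mathbb EH^L=\nabla\gamma(\theta_0),\qquad\mathbb E|H^L|^2\le CT,\qquad\mathbb EN\le\frac{CT^2}{L},\qquad\mathbb EQ\le CL.$$

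The proof is in Section 6.3. The estimator is a weighted sum of scores, and all weights are known before the oracle is first called. For a neural network it can therefore be evaluated in one batched back-propagation.

## 4 Efficiency Analysis and Parameter Selection

### 4.1 The optimal trade-off

In Theorem 3, $L$ moves cost between the two resources while the variance bound stays fixed. Our main result is that this trade-off cannot be improved.

**Theorem 4.** *Let $d\ge T\log T$ and $n,q>0$.*

*(a) Every algorithm with budget $(n,q)$, biased or not, satisfies*
$$\sup_{\mathcal C(T,d)}\mathbb E|H-\nabla\gamma(\theta_0)|^2\ge C^{-1}\min\{\Psi(n,q),\,1/\log T\}.$$

*(b) With the infimum taken over unbiased algorithms with budget $(n,q)$,*
$$\inf\ \sup_{\mathcal C(T,d)}\operatorname{Var}(H)\asymp\Psi(n,q).$$

*(c) For $c>0$, with the infimum taken over unbiased algorithms that have finite expected work on each instance,*
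$$\inf\ \sup_{\mathcal C(T,d)}\mathbb E[N+cQ]\operatorname{Var}(H)\asymp T^2+\sqrt c\,T^2+cT.$$

*The upper bounds in (b) and (c) hold for every $d$.*

The proof is in Section 6.5.

**Choice of $L$:** The optimum in (c) is attained by taking $L\approx T/\sqrt c$, truncated to $[1,T]$. For a cheap oracle this is the scale recommended in [18]. For an expensive one the skeleton should be shorter. At $c=T$, Theorem 3 gives the bound $CT^3$ at both extremes $L=1$ and $L=T$, and $CT^{5/2}$ at $L\approx\sqrt T$.

**Choice of $z$:** We replace the fixed reference state of [18] by the first state of the block. For fixed $z$, the mean $g^L(X^+)-g^L(z)$ may itself typically have order $K$, and averaging couplings cannot reduce it.

### 4.2 A family of hard instances

Take $\theta_0=0$ and a hidden vector $\beta\in\mathbb R^d$ with $|\beta|^2\le1/2$. States are triples $(k,w,\xi)\in\mathbb Z_+\times\mathbb R\times\mathbb R^d$, and $x_0=o:=(0,0,0)$. From $(k,w,\xi)$ the chain resets to $o$ with probability $1/T$. Otherwise it draws independent $\xi'\sim\mathcal N(\theta/\sqrt{2d},I)$ and $\eta\sim\mathcal N(0,1)$, and moves to $(k+1,w+a,\xi')$, where
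$$a=\begin{cases}\beta^\top\xi'+\sqrt{1-|\beta|^2}\,\eta,&k<T,\\ \sqrt T\,\eta,&k=T,\\0,&k>T.\end{cases} \tag{4.1}$$
Let $f(k,w,\xi):=\operatorname{sign}(w)\mathbf 1\{k\ge2T\}$. Under $\bar P$, two distinct states share the reset coin and otherwise move independently. Take $p(\theta,x,o)=1$ and, for $k\ge1$,
$$p(\theta,x,(k,w,\xi))=\exp\big(\theta^\top\xi/\sqrt{2d}-|\theta|^2/(4d)\big).$$
The score is $\xi/\sqrt{2d}$, whose fourth moment is at most $(d^2+2d)/(4d^2)\le1$. Hence these instances belong to $\mathcal C(T,d)$.

In stationarity, $k\ge2T$ has probability $\rho:=(1-1/T)^{2T}\ge1/16$. On that event $w\sim\mathcal N(T\beta^\top\theta/\sqrt{2d},\,2T)$. With $\phi$ the standard normal density, it follows that
$$\nabla\gamma(0)=\rho\,\phi(0)\sqrt{T/d}\;\beta. \tag{4.2}$$

An algorithm running on this family grows a tree of states. The score at a vertex is informative about $\beta$ only to the extent that the increment $a$ there can be inferred from outcomes further down. The next lemma limits this for every tree.

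**Lemma 5.** *In a finite rooted tree, let $\mathcal V$ be the set of vertices of depth $1,\dots,T$, and select $m$ vertices of depth $T+1$. Let $A_v\in\{0,1\}^m$ indicate the selected descendants of $v\in\mathcal V$. Put $\Sigma:=TI+\sum_{v\in\mathcal V}A_vA_v^\top$ and $\kappa_v:=A_v^\top\Sigma^{-1}A_v$. Then*
$$\sum_{v\in\mathcal V}\kappa_v^2\le\frac mT.$$

The proof is in Section 6.4. Here $\kappa_v$ is the fraction of the variance of the increment at $v$ that the $m$ outcomes explain. Each outcome costs $T$ transitions. So the sum of $\kappa_v$ over any $q$ vertices is at most $\sqrt{nq}/T$, which is the origin of the geometric mean in (1.1).

The same family shows that the gain over [18] holds for the estimators themselves, and not only for their upper bounds.

**Proposition 6.** *On the instance with $\beta=0$, for every $L\ge1$ and every fixed $z$, the terms $M_LG_z^L(X_L)$ from successive blocks of a stationary chain are uncorrelated, and their variance $\sigma_L^2$ satisfies $L\sigma_L^2\ge T^2/32$.*

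The proof is in Section 6.6. Each term costs at least $(1+c)L$. Hence, once calls are charged, the asymptotic work-variance product of [18, Section 4] is at least $(1+c)T^2/32$. For $c\ge1$, Theorem 4(c) improves on this by a factor of order $\min\{\sqrt c,T\}$.

## 5 Transition kernels with a single parameter

The condition $d\ge T\log T$ is natural for large networks, and some condition on $d$ is needed. With one parameter, an algorithm can use a few scores to steer the chain along the only available direction.

**Proposition 7.** *For $1\le c\le T^{3/7}$ there is an unbiased algorithm on $\mathcal C(T,1)$ with*
$$\mathbb E[N+cQ]\operatorname{Var}(H)\le Cc^{1/3}T^2.$$

The proof is in Section 6.7. We do not claim that the exponent $1/3$ or the threshold $T\log T$ is optimal. The sharp trade-off for small $d$ is left open.

## 6 Proofs

### 6.1 Proof of Proposition 1

By (2.1), $P^{2T}$ contracts total variation distance by a factor $1/2$. By Assumption 1, $P(\theta)^{2T}$ is also a strict contraction for $\theta$ near $\theta_0$, so $\pi(\theta)$ exists and is unique. Poisson's equation gives
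$$\pi(\theta)f-\pi f=\pi(\theta)\big(P(\theta)-P\big)g^1.$$
Since $|g^1|\le CT$ for every $|f|\le1$, this shows that $\pi(\theta)\to\pi$ in total variation. The same identity and Assumption 1 then give $\nabla\gamma(\theta_0)=\mathbb E_\pi[s(X_0,X_1)g^1(X_1)]$. Finally, by stationarity,
$$\mathbb E_\pi[M_Lg^L(X_L)]=\sum_{i=0}^{L-1}\mathbb E_\pi\big[s(X_0,X_1)P^ig^L(X_1)\big],$$
and $\sum_{i<L}P^ig^L=g^1$. ∎

### 6.2 Proof of Lemma 2

We have $|G_z^L(x)|\le2\lceil\tau_{x,z}/L\rceil$. Hence $g^L$ has oscillation at most $4K$, and $\|G_z^L(x)\|_8\le CK$ by (2.1).

The variables
$$g^L(X_{(i+1)L})-g^L(X_{iL})+\bar f(X_{iL}),\qquad 0\le i<K,$$
are martingale differences whose sum is bounded by $6K$. Their second moments therefore add up to at most $36K^2$. Averaging over $i$ gives
$$\mathbb E_xD^2\le CK. \tag{6.1}$$

For vectors $u,v$ we have $|u+v|^4\le|u|^4+4|u|^2u^\top v+8|u|^2|v|^2+3|v|^4$. The scores are conditionally centered, and their conditional second and fourth moments are at most 1. Adding them one at a time gives
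$$\mathbb E_x|M|^2\le L,\qquad\mathbb E_x|M|^4\le\sum_{i<L}(8i+3)\le4L^2. \tag{6.2}$$
In particular $|h(x)|^2\le CLK\le CT$.

Put $\varepsilon_j:=\hat D_j-D$ for $j\le J$, and $\varepsilon_{J+1}:=0$. An average of $R$ centered i.i.d. variables has $L^8$ norm at most $CR^{-1/2}$ times that of one summand (the Marcinkiewicz–Zygmund inequality). Applying this conditionally on the block gives
$$\|\varepsilon_j\|_8\le CK/\sqrt{R_j}\le C8^{j/2}\sqrt K.$$
For $1\le j\le J$, Markov's inequality and (6.1) now yield
$$\mathbb P_x(|\hat D_j|>\lambda_j)\le\frac{4\,\mathbb E_xD^2}{\lambda_j^2}+\frac{2^8\,\mathbb E_x\varepsilon_j^8}{\lambda_j^8}\le C16^{-j}.$$
Thus $E_j:=\{W_j\ne0\}$ has probability at most $C16^{-j}$. For $j=0$ this bound is trivial.

For $j<J$ we have $|W_j|\le|\hat D_j-\hat D_{j+1}|+\lambda_j+\lambda_{j+1}$. For $j=J$ we have $|W_J|\le4K+|\varepsilon_J|$, and $K\le4^{J+1}\sqrt K$. In both cases
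$$|W_j|\le\big(C4^j\sqrt K+|\varepsilon_j|+|\varepsilon_{j+1}|\big)\mathbf 1_{E_j}.$$
By Cauchy–Schwarz,
$$\mathbb E_xW_j^4\le C256^jK^2\,\mathbb P_x(E_j)+C64^jK^2\,\mathbb P_x(E_j)^{1/2}\le C16^jK^2.$$
Together with (6.2), this gives $\mathbb E_x|MW_j|^2\le C4^jLK\le C4^jT$. ∎

### 6.3 Proof of Theorem 3

By Lemma 2 and the independence of the terms in (3.1),
$$\mathbb E|\Phi(x)|^2\le|h(x)|^2+CT\sum_j(4/6)^j\le CT.$$
A block takes at most $2T$ transitions, and a coupling takes at most $2T$ in expectation. Also $1\le R_j\le2K8^{-j}$. So the expected number of transitions for $\Phi(x)$ is at most $CTK\sum_j(6/8)^j\le CT^2/L$. The expected number of calls is at most $CL\sum_j(6/16)^j\le CL$. These bounds are uniform in $x$.

By (2.1), $\mathbb P(\sigma>2Tt)\le2^{-t}$. Hence (3.2) evaluates $\Phi$ at most five times in expectation, and the two outer chains take at most $4T$ transitions in expectation. The $t$-th summand has $L^2$ norm at most $C\sqrt T\,2^{-t/2}$. Thus the series converges absolutely in $L^2$, and $\mathbb E|H^L|^2\le CT$.

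Since $X_{2T(t+1)}=Y_{2Tt}$ whenever $2Tt\ge\sigma$, taking expectations term by term gives
$$\mathbb EH^L=h(x_0)+\sum_{t\ge0}\big(P^{2T(t+1)}h-P^{2Tt}h\big)(x_0)=\pi h=\nabla\gamma(\theta_0).\qquad∎$$

### 6.4 Proof of Lemma 5

We use the series and parallel laws for conductances on a tree. For $v\in\mathcal V$ let $\Sigma^{(v)}:=TI+\sum_{v'}A_{v'}A_{v'}^\top$, where $v'$ runs over $v$ and its descendants in $\mathcal V$. Put $\omega_v:=A_v^\top(\Sigma^{(v)})^{-1}A_v$. Since $\Sigma^{(v)}\preceq\Sigma$, we have $\kappa_v\le\omega_v$. At depth $T+1$, put $\omega_u:=1/T$ if $u$ is selected and $\omega_u:=0$ otherwise. Let $\Omega_v$ be the sum of $\omega$ over the children of $v$.

The matrix $\Sigma^{(v)}-A_vA_v^\top$ is block diagonal, with one block for the selected vertices at or below each child of $v$ and one for the rest. Therefore
$$A_v^\top\big(\Sigma^{(v)}-A_vA_v^\top\big)^{-1}A_v=\Omega_v.$$
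The Sherman–Morrison formula gives $\omega_v=\Omega_v/(1+\Omega_v)$, so
$$\kappa_v^2\le\omega_v^2\le\omega_v\Omega_v=\Omega_v-\omega_v.$$
Summed over $\mathcal V$, the right side telescopes to $m/T$ minus the sum of $\omega_v$ at depth 1. ∎

### 6.5 Proof of Theorem 4

**Upper bounds.** Let $L$ be $T\sqrt{q/n}$, truncated to $[1,T]$ and rounded up. Sum a Poisson$(\nu)$ number of independent copies of $H^L$ and divide by $\nu$, where $\nu:=C^{-1}\min\{nL/T^2,\,q/L\}$. By Theorem 3 this is unbiased and has budget $(n,q)$. Its variance is
$$\frac{\mathbb E|H^L|^2}{\nu}\le C\Big(\frac{T^3}{nL}+\frac{TL}q\Big)\le C\Psi(n,q).$$
For (c), $H^L$ has work-variance product at most $CT(T^2/L+cL)$. Take $L$ to be $T/\sqrt c$, truncated and rounded in the same way.

The lower bounds take six steps.

**Step 1: an information inequality.** We need the following form of the van Trees inequality (cf. [3]). Let $\beta$ range over a closed cube of half-width $b$ in $\mathbb R^d$. Suppose that for each value of the data the log-likelihood $\ell(\beta)$ is twice continuously differentiable on the cube. Suppose also that $\mathbb E_\beta(-\Delta\ell(\beta))^+\le\mathcal I$ there, where $\Delta$ is the Laplacian. Then every estimator $\hat\beta$ satisfies
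$$\sup_\beta\mathbb E_\beta|\hat\beta-\beta|^2\ge\frac{d^2}{10d/b^2+\mathcal I}. \tag{6.3}$$

To prove this, give $\beta$ the product prior $\mu$ whose factors, after centering, are proportional to $(1-t^2/b^2)^2$. The function $-\Delta\log\mu$ is nonnegative and has prior mean $10d/b^2$. The posterior density $\varrho\propto\mu e^\ell$ vanishes with its gradient on the boundary. For each value of the data, integration by parts gives
$$\int(\hat\beta-\beta)^\top(\nabla\log\varrho)\,\varrho=d,\qquad\int|\nabla\log\varrho|^2\varrho=\int(-\Delta\log\mu-\Delta\ell)\,\varrho.$$
Averaging over the data and applying Cauchy–Schwarz proves (6.3).

**Step 2: the likelihood.** In Steps 2–5 we assume $q\ge n/T^2$ and use the family of Section 4.2. We may take $d=\lceil T\log T\rceil$, by letting the kernel ignore any further coordinates.

Identify all copies of $o$ with the root of a tree. Each draw that is not a reset creates a child $v$ of the state being advanced, with fresh variables $(\xi_v,\eta_v)$. We disclose the tree to the algorithm. Distinct vertices are almost surely distinct states, so equality tests reveal nothing more.

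Call a vertex $u$ of depth $T+1$ *exposed* once it has a descendant of depth $2T$. At that moment we disclose its coordinate $w_u$. These numbers determine all values of $f$ at stored states. An oracle call reveals only $\xi_v$ for one vertex $v$, and at depths above $T$ this is independent noise.

Let $\mathcal V$ be the final set of vertices of depth $1,\dots,T$, and let $\mathcal Q\subseteq\mathcal V$ consist of those whose $\xi_v$ was revealed. Let $m$ be the number of exposed vertices. Each exposed vertex accounts for $T$ vertices of depths $T+1,\dots,2T$, and these sets are disjoint. Hence
$$\mathbb E_\beta m\le n/T,\qquad\mathbb E_\beta|\mathcal Q|\le\bar q:=\min\{n,q\}. \tag{6.4}$$

The data consist of everything disclosed, together with the algorithm's own randomness. There are countably many finite sequences of actions and reset outcomes. Given the algorithm's randomness and the reset coins, whether it follows a particular sequence is determined by the values which that sequence discloses. So the likelihood, up to a factor free of $\beta$, is the same as if the sequence had been fixed in advance. The same is true of the conditional law of the undisclosed variables.

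Use the notation of Lemma 5, with the exposed vertices selected. Let $A$ have columns $A_v$ and let $\Xi$ have rows $\xi_v^\top$, for $v\in\mathcal Q$. Put $\mathbf w:=(w_u)$ and $r:=|\beta|^2$. For a fixed sequence, the law of $\Xi$ is free of $\beta$, and by (4.1)
$$\mathbf w\mid\Xi\sim\mathcal N(A\Xi\beta,\Sigma_r),\qquad\Sigma_r:=\Sigma-rAA^\top\succeq\Sigma/2.$$
Thus, up to a term free of $\beta$, we have $\ell(\beta)=F(\Xi\beta,|\beta|^2)$, where
$$F(y,r):=-\tfrac12\log\det\Sigma_r-\tfrac12(\mathbf w-Ay)^\top\Sigma_r^{-1}(\mathbf w-Ay).$$
Write $B:=A^\top\Sigma_r^{-1}A$ and $e:=A^\top\Sigma_r^{-1}(\mathbf w-Ay)$. Since $\Sigma\succeq AA^\top$, we have $0\preceq B\preceq2I$. Differentiating,
$$F_y=e,\quad F_{yy}=-B,\quad F_{yr}=Be,\quad F_r=\tfrac12(\operatorname{tr}B-|e|^2),\quad F_{rr}=\tfrac12\operatorname{tr}B^2-e^\top Be.$$
At $y=\Xi\beta$, the chain rule gives
$$\Delta\ell=-\operatorname{tr}(\Xi^\top B\Xi)+4y^\top Be+2dF_r+4rF_{rr}.$$
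Now $4|y^\top Be|\le2y^\top By+2e^\top Be$ and $y^\top By\le r\operatorname{tr}(\Xi^\top B\Xi)$. Since $r\le1/2$, we obtain
$$-\Delta\ell\le2\operatorname{tr}(\Xi^\top B\Xi)+9d\,|e|^2. \tag{6.5}$$
An adaptive algorithm can try to inflate either term. The next two steps bound them for each fixed $\beta$.

**Step 3: adaptation to the outcomes.** For every $v\in\mathcal V$ put
$$e_v:=A_v^\top\Sigma_r^{-1}(\mathbf w-A\Xi\beta),\qquad\tilde\kappa_v:=A_v^\top\Sigma_r^{-1}A_v\le2\kappa_v.$$
For a fixed sequence, $\operatorname{Cov}(\eta_v,\mathbf w\mid\Xi)=\sqrt{1-r}\,A_v$. Given the data, $\eta_v$ is therefore normal with mean $\sqrt{1-r}\,e_v$ and variance $1-(1-r)\tilde\kappa_v$. Consequently
$$\mathbb E_\beta[\eta_v^4-6\eta_v^2+3\mid\text{data}]=(1-r)^2\big(e_v^4-6e_v^2\tilde\kappa_v+3\tilde\kappa_v^2\big). \tag{6.6}$$

Let $v$ be the $i$-th vertex of $\mathcal V$ to be created, and set $e_v=\tilde\kappa_v=0$ if there is no such vertex. Given that it is created, $\eta_v$ is standard normal. So the left side of (6.6) integrates to zero over that event, and $\mathbb E_\beta e_v^4<\infty$ by Jensen's inequality. It follows that
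$$\mathbb E_\beta e_v^4\le6\,\mathbb E_\beta[e_v^2\tilde\kappa_v]\le6\big(\mathbb E_\beta e_v^4\;\mathbb E_\beta\tilde\kappa_v^2\big)^{1/2},$$
that is, $\mathbb E_\beta e_v^4\le36\,\mathbb E_\beta\tilde\kappa_v^2$. Summing over $i$ and using Lemma 5 and (6.4) gives $\mathbb E_\beta\sum_{\mathcal V}e_v^4\le144n/T^2$. By Cauchy–Schwarz,
$$\mathbb E_\beta|e|^2=\mathbb E_\beta\sum_{v\in\mathcal Q}e_v^2\le12\sqrt{n\bar q}/T. \tag{6.7}$$

**Step 4: adaptation to the scores.** We bound the effect of selection by counting the available choices, in the spirit of [16]. Call a vertex *marked* once it enters $\mathcal Q$ or is exposed.

Attach independent standard normal pairs $(\xi,\eta)$ in advance to all finite words of positive integers. Give the root the empty word. When a vertex is marked, go down the path from the root to it. Give each vertex on this path that has no word its parent's word, followed by the least integer not used by a sibling.

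Let each vertex take its variables from its word. The only exception is $\xi$ at depths above $T$, which is drawn separately. Nothing disclosed depends on the variables concerned before the word is assigned, and no word is used twice. So the law of the experiment is unchanged.

Call the final set of words of marked vertices the *design*. There are at most $(T+1)^{2k}$ possible designs with $k$ elements. Indeed, list the words in depth-first order. Siblings are numbered consecutively, and every vertex with a word leads to a marked vertex. So, given the earlier words, each word is determined by its length, in $\{1,\dots,T+1\}$, and the length of its common prefix with its predecessor, in $\{0,\dots,T\}$.

For a fixed design, $B$ is deterministic and $\Xi$ has independent standard normal entries. Since $B\preceq2I$,
$$\mathbb E\exp\big(\tfrac18\operatorname{tr}(\Xi^\top B\Xi)\big)=\det(I-B/4)^{-d/2}\le\exp\big(\tfrac d4\operatorname{tr}B\big).$$
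Therefore the sum over all designs of
$$\big(2(T+1)^2\big)^{-k}\exp\big(\tfrac18\operatorname{tr}(\Xi^\top B\Xi)-\tfrac d4\operatorname{tr}B\big)$$
has expectation at most $\sum_{k\ge0}2^{-k}=2$. The term of the realized design, for which $k=|\mathcal Q|+m$, is at most this sum. Jensen's inequality gives
$$\mathbb E_\beta\operatorname{tr}(\Xi^\top B\Xi)\le2d\,\mathbb E_\beta\operatorname{tr}B+C(\bar q+n/T)\log T+C. \tag{6.8}$$

**Step 5: the case $q\ge n/T^2$.** Lemma 5, (6.4) and Cauchy–Schwarz give
$$\mathbb E_\beta\operatorname{tr}B\le2\,\mathbb E_\beta\sum_{v\in\mathcal Q}\kappa_v\le2\sqrt{n\bar q}/T.$$
Since $n/T^2\le\bar q\le n$, we have $\bar q+n/T\le2\sqrt{n\bar q}$ and $\Psi\le3T^2/\sqrt{n\bar q}$. Also $\log T\le d/T$. So by (6.5), (6.7) and (6.8), we may take $\mathcal I=C(1+dT/\Psi)$ in (6.3). In view of (4.2), on any cube of half-width $b$ inside $\{|\beta|^2\le1/2\}$,
$$\sup_\beta\mathbb E_\beta|H-\nabla\gamma(0)|^2\ge\frac{T}{C\,\big(b^{-2}+T/\Psi(n,q)\big)}. \tag{6.9}$$
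The budget was used only for $\beta$ in this cube.

**Step 6: the case $q<n/T^2$.** Now $\Psi\le3T/q$. Use the family of Section 4.2 with one active coordinate and one change. In the first case of (4.1), let $a=\pm1$ with probabilities $(1\pm\beta\operatorname{sign}\xi')/2$. The assumptions still hold.

The mean of $a$ has derivative $\sqrt2\,\phi(0)\beta$ at $\theta=0$. With $S$ a sum of $T$ independent uniform signs, it follows that
$$\gamma'(0)=\sqrt2\,\phi(0)\,\rho\,\beta\;\mathbb E\big[S\operatorname{sign}(S+\sqrt T\eta)\big].$$
The expectation equals $\mathbb E\big[|S|\,\mathbb P(|\eta|<|S|/\sqrt T\mid S)\big]$. It is at least $\sqrt T/C$, because $\mathbb P(S^2\ge T/2)\ge1/12$ by the Paley–Zygmund inequality.

Disclose all increments $a_v$. At $\theta=0$ their law is free of $\beta$, and the likelihood is proportional to $\prod_{v\in\mathcal Q}(1+\beta a_v\operatorname{sign}\xi_v)$. Hence $-\ell''\le12|\mathcal Q|$ for $\beta^2\le1/2$. Applying (6.3) in dimension one with $\mathcal I=12q$ proves (6.9) in this case too.

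**Conclusion.** In either family, the largest admissible centered cube has $b^{-2}\le2\lceil T\log T\rceil$. So (6.9) proves (a).

Now let the algorithm be unbiased, with budget $(n,q)$ on some admissible cube. Apply (6.9) to the average of $k$ independent runs and multiply by $k$. Since $\Psi(kn,kq)=\Psi(n,q)/k$, letting $k\to\infty$ gives
$$\sup_{\beta\in\text{cube}}\operatorname{Var}_\beta(H)\ge\Psi(n,q)/C, \tag{6.10}$$
however small the cube is. This proves (b).

For (c), use the first family if $c\le T^2$ and the second otherwise. The expected work
$$\chi(\beta):=\mathbb E_\beta[N+cQ]=\mathbb E_0\big[(N+cQ)e^{\ell(\beta)-\ell(0)}\big]$$
is finite by assumption and lower semicontinuous by Fatou's lemma. It is positive, since an algorithm that never simulates cannot be unbiased. By Baire's theorem, $\chi$ has a point of continuity in $\{|\beta|^2<1/2\}$. Let $\chi_0$ be its value there. On a small cube around that point, $\chi_0/2\le\chi\le2\chi_0$, so the algorithm has budget $(2\chi_0,2\chi_0/c)$ on that cube. By (6.10), the supremum of its work-variance product is at least
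$$\frac{\chi_0}{2C}\,\Psi(2\chi_0,2\chi_0/c)=\frac{T^2+\sqrt c\,T^2+cT}{4C}.\qquad∎$$

### 6.6 Proof of Proposition 6

Let $\beta=0$, and condition on the $(k,w)$ coordinates of the main chain and of all auxiliary pairs. This determines every $G_z^L$. The scores remain independent and centered, with second moment $1/2$ at each step that is not a reset. So different blocks give uncorrelated terms with mean zero.

With probability at least $1/16$, the state $X_L$ has $k\ge2T$. On this event the last $\min\{L,T\}$ steps contain no reset, and
$$G_z^L(X_L)=\operatorname{sign}(w)\lceil\tau/L\rceil-\sum_{iL<\tau}f(Z_{iL}).$$
Here $\tau$ is geometric with mean $T$. The sign is uniform and independent of $\tau$, of $Z$ and of the reset times. Hence
$$\sigma_L^2\ge\tfrac1{32}\min\{L,T\}\max\{1,T/L\}^2\ge\frac{T^2}{32L}.\qquad∎$$

### 6.7 Proof of Proposition 7

We replace $\Phi(x)$ in (3.2) by a central difference together with a rarely evaluated correction. Put $u:=c^{1/3}$ and $\epsilon:=(4Tu)^{-1/2}$, so that $\epsilon u\le1$.

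From $X_0=x$, run $T$ steps. At step $i$ draw two independent successors $X_{i+1},X'_{i+1}$ of $X_i$, and continue from the first. Let
$$\delta_i:=s(X_i,X_{i+1})-s(X_i,X'_{i+1}),$$
and let $\bar\delta_i$ be $\delta_i$ truncated to $[-u,u]$. Given the past, $\delta_i$ is symmetric, with second moment at most 2 and fourth moment at most 16. Let $G:=G^T_x(X_T)$, whose conditional second moment is at most $C$. By Proposition 1, the function $h(x):=\mathbb E_x[G\sum_i\delta_i]$ satisfies $\pi h=\gamma'(\theta_0)$.

Put $\Lambda_\pm:=\prod_i(1\pm\epsilon\bar\delta_i)$ and $U:=(\Lambda_+-\Lambda_-)/(2\epsilon)$. The law with density $\Lambda_\pm$ can be simulated as follows. At each step draw the two successors, and with probability $\epsilon u$ call the oracle on both. In that case swap them with probability $(1\mp\bar\delta_i/u)/2$. Since $\bar\delta_i$ changes sign under the swap, the resulting ordered pair has density $1\pm\epsilon\bar\delta_i$.

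Let $G_\pm$ be $G$ computed under these two laws. Then $\Phi_1:=(G_+-G_-)/(2\epsilon)$ has mean $\mathbb E_x[UG]$ and second moment at most $CTu$. Its expected work is at most
$$C(T+c\epsilon uT)\le C(T+c^{7/6}\sqrt T)\le CT.$$

It remains to estimate the mean of $\Phi_2:=(\sum_i\delta_i-U)G$ under the original law. Let $\mathsf e_k$ be the $k$-th elementary symmetric polynomial in the $\bar\delta_i$. Grouping its monomials by their last index writes it as a sum of $T$ martingale differences, so induction on $k$ gives $\mathbb E\mathsf e_k^2\le(2T)^k$. Since $U=\sum_{k\text{ odd}}\epsilon^{k-1}\mathsf e_k$ and $2T\epsilon^2=1/(2u)\le1/2$,
$$\|U-\mathsf e_1\|_2\le\sqrt{2T}/u.$$
The differences $\delta_i-\bar\delta_i$ are also martingale differences, so $\mathbb E(\sum_i\delta_i-\mathsf e_1)^2\le16T/u^2$. Hence $\mathbb E\Phi_2^2\le CT/u^2$. The expected work for $\Phi_2$ is at most $CcT$.

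Let $\Phi(x)$ be $\Phi_1$ plus an independent term that equals $c\,\Phi_2$ with probability $1/c$ and zero otherwise. Then $\mathbb E\Phi(x)=h(x)$ and
$$\mathbb E\Phi(x)^2\le CT(u+c/u^2)\le CTc^{1/3},$$
and the expected work is at most $CT$. These bounds are uniform in $x$. The argument of Section 6.3 therefore shows that (3.2) is unbiased, with second moment at most $CTc^{1/3}$ and expected work at most $CT$. ∎
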